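\documentclass[preprint]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\def\rP{\mathbb{P}}
\def\P{{\mathcal P}}
\def\bm{{\boldsymbol m}}
\def\bmu{{\boldsymbol \mu}}
\def\bnu{{\boldsymbol \nu}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sZ{{\mathsf Z}}
\def\sA{{\mathsf A}}
\def\sD{{\mathsf D}}
\def\sE{{\mathsf E}}
\def\sK{{\mathsf K}}
\def\sW{{\mathsf W}}
\def\sV{{\mathsf V}}
\newcommand{\eqdef}{\coloneqq}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Large Deviations Principle for Discrete-time Mean-field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of Saldi's large deviations principle (LDP) for the state-action empirical measures of a discrete-time mean-field game in which every agent follows the infinite-population equilibrium policy. As in the original theorem, states and actions lie in Polish spaces, the horizon is infinite, and the state and action dynamics are continuous for each fixed value of the noise but only measurable in the noise. We encode the initial state and the noise of an agent by a sequence of bits, in such a way that its trajectory is jointly continuous in the bits and the mean-field term. The LDP then follows from one application of the classical Sanov theorem on the Cantor space and one application of the contraction principle. Neither the setwise topology nor an auxiliary particle system is needed.
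\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper gives a simpler proof of the large deviations principle (LDP) that Saldi \cite[Theorem 3]{Sal21} obtained for discrete-time mean-field games. That theorem concerns $N$ agents who all use the equilibrium policy of the infinite-population game. Assuming that the dynamics are continuous for each fixed value of the noise, it gives the exponential rate at which atypical flows of state-action empirical measures become unlikely. We prove the same statement, with the same rate function and no additional hypothesis.

Large deviations under the Nash equilibria of the finite games were studied in \cite{LaRa19} for static games and in \cite{DeLaRa20} for continuous-time games with common noise. In \cite{Sal21}, the policy does not depend on $N$, so the problem is one about weakly interacting particles. Earlier results on such particles in discrete time, for different dynamics or under different conditions, include \cite{MoGu98,MoZa03,DaMo05}.

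A method going back to Tanaka \cite{Tan84} is to write the empirical measure of the particles as a function of the empirical measure of their inputs (i.e., initial states and noises), and then to combine Sanov's theorem with the contraction principle. It is used in \cite{Fis14,CDFM20,DeLaRa20,Sal21}, and we use it too. The obstacle is that, for dynamics that are merely measurable in the noise, this function need not be weakly continuous. In \cite{Sal21}, the obstacle is overcome by putting the non-metrizable setwise topology on the input laws.

Our observation is that one can instead change the inputs. An input determines how the trajectory of an agent responds to the mean-field term, and this response is described by the answers to countably many yes-or-no questions. Once the input is replaced by its list of answers, the trajectory is a jointly continuous function, and weak convergence suffices for the rest of the argument. Section~\ref{sec:comp} explains which parts of the earlier proof disappear and which ideas are borrowed. The proof itself is in Section~\ref{sec:proof}.

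\smallskip
\noindent\textbf{Notation.}
If $\sY$ is a separable metric space, $\P(\sY)$ is the space of its Borel probability measures with the weak topology, which is again separable and metrizable. The space $\sY^{\infty} \eqdef \prod_{t\geq0}\sY$ carries the product topology, and $\Lambda_t$ is the $t^{th}$ marginal of $\Lambda\in\P(\sY^{\infty})$. We write $\delta_y$ for the unit mass at $y$ and $h_{\#}Q \eqdef Q\circ h^{-1}$ for the image of $Q$ under $h$. The relative entropy $R(Q|\gamma)$ equals $\int f\log f\,d\gamma$ if $Q$ has a density $f$ with respect to $\gamma$, and equals $\infty$ otherwise. The Cantor space $\{0,1\}^{\infty}$ is denoted by $\sK$, and $\inf\emptyset=\infty$.

\section{Game Model}\label{sec:model}

We recall the part of the model of \cite{Sal21} that enters the theorem. The state space $\sX$ and the action space $\sA$ are Polish, and we set $\sE\eqdef\sX\times\sA$. The noise spaces $\sW$ and $\sV$ may be arbitrary measurable spaces. For each $t\geq0$, we are given probability measures $\xi_t$ on $\sW$ and $\alpha_t$ on $\sV$, and measurable maps
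$$
F_t:\sX\times\sA\times\P(\sX)\times\sW\rightarrow\sX, \qquad G_t:\sX\times\sV\rightarrow\sA.
$$
They represent the transition probability and the policy:
$$
p_t^{\mu}(\,\cdot\,|x,a) \eqdef F_t(x,a,\mu,\,\cdot\,)_{\#}\xi_t, \qquad
\pi_t^{\bm}(\,\cdot\,|x) \eqdef G_t(x,\,\cdot\,)_{\#}\alpha_t.
$$
In the game, $\pi^{\bm}$ belongs to a \emph{mean-field equilibrium} $(\pi^{\bm},\bmu^{\bm})$: it is optimal against the flow $\bmu^{\bm}$ of state distributions, and it reproduces this flow from the initial distribution $\mu(0)=\mu^{\bm}(0)$. Optimality plays no role below, so we do not introduce the costs.

The \emph{input} of an agent is a point $\omega=(x(0),(w(t))_{t\geq0},(v(t))_{t\geq0})$ of the space $\Omega\eqdef\sX\times\sW^{\infty}\times\sV^{\infty}$, which carries the product $\sigma$-algebra. With $N$ agents, the inputs $\omega_1^N,\ldots,\omega_N^N$ are i.i.d. with law
$$
\Theta \eqdef \mu(0)\otimes\bigotimes_{t\geq0}\xi_t\otimes\bigotimes_{t\geq0}\alpha_t,
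$$
and the actions and states of Agent~$i$ are given by
\begin{equation}\label{eq:agents}
\begin{aligned}
a_i^N(t) &= G_t\big(x_i^N(t),v_i^N(t)\big),\\
x_i^N(t+1) &= F_t\big(x_i^N(t),a_i^N(t),e^N(t),w_i^N(t)\big),
\end{aligned}
\end{equation}
where $e^N(t)\eqdef\frac1N\sum_{j=1}^N\delta_{x_j^N(t)}$. The only regularity condition is the following one, which is \cite[Assumption 1]{Sal21}.

\begin{assumption}\label{as:cont}
For all $t\geq0$, $w\in\sW$, and $v\in\sV$, the maps $(x,a,\mu)\mapsto F_t(x,a,\mu,w)$ and $x\mapsto G_t(x,v)$ are continuous.
\end{assumption}

\subsection{Main Result}\label{sec:main}

The object of interest is the flow $b^N\eqdef(b^N(t))_{t\geq0}\in\P(\sE)^{\infty}$, where
$$
b^N(t)\eqdef\frac1N\sum_{i=1}^N\delta_{(x_i^N(t),a_i^N(t))}.
$$
We first fix the terminology and state the two results from large deviations theory that we use.

\begin{definition}
A \emph{rate function} on a metric space $\sY$ is a map $I:\sY\rightarrow[0,\infty]$ whose sublevel sets $\{I\leq M\}$, $M<\infty$, are compact. Random elements $\{Y_N\}_{N\geq1}$ of $\sY$ satisfy the \emph{LDP} with rate function $I$ if
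$$
\limsup_{N\rightarrow\infty}\frac1N\log\rP\{Y_N\in C\}\leq-\inf_C I, \qquad
\liminf_{N\rightarrow\infty}\frac1N\log\rP\{Y_N\in O\}\geq-\inf_O I
$$
for all closed sets $C$ and all open sets $O$.
\end{definition}

\begin{theorem}[Sanov's theorem {\cite[Theorem 2.2.1]{DuEl97}}]\label{thm:sanov}
If $u_1,u_2,\ldots$ are i.i.d. random elements of $\sK$ with law $\lambda$, then $\frac1N\sum_{i=1}^N\delta_{u_i}$ satisfies the LDP on $\P(\sK)$ with rate function $R(\,\cdot\,|\lambda)$.
\end{theorem}

\begin{theorem}[contraction principle {\cite[Theorem 4.2.1]{DeZe98}}]\label{thm:contraction}
Let $h:\sY\rightarrow\sZ$ be a continuous map between metric spaces. If $\{Y_N\}$ satisfies the LDP with rate function $I$, then $\{h(Y_N)\}$ satisfies the LDP with rate function $z\mapsto\inf\{I(y):h(y)=z\}$.
\end{theorem}

Given a flow $\bnu=(\nu_t)_{t\geq0}\in\P(\sE)^{\infty}$, let $\nu_{t,\sX}$ be the state marginal of $\nu_t$. Let $\Lambda^{\bnu}\in\P(\sE^{\infty})$ be the law of the trajectory of a single agent who faces this flow:
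\begin{multline*}
\Lambda^{\bnu} \eqdef \mu(0)(dx(0))\otimes\pi_0^{\bm}(da(0)|x(0))\\
\otimes\bigotimes_{t\geq0}\Big(p_t^{\nu_{t,\sX}}(dx(t+1)|x(t),a(t))\otimes\pi_{t+1}^{\bm}(da(t+1)|x(t+1))\Big).
\end{multline*}
This measure is denoted by $\Lambda^{\bnu}_{\nu(0)}$ in \cite{Sal21}, where $\sE^{\infty}$ is written as $\sX^{\infty}\times\sA^{\infty}$.

\begin{theorem}[Saldi {\cite[Theorem 3]{Sal21}}]\label{thm:main}
If Assumption~\ref{as:cont} holds, then $\{b^N\}_{N\geq1}$ satisfies the LDP on $\P(\sE)^{\infty}$ with rate function
$$
J(\bnu)\eqdef\inf\big\{R(\Lambda|\Lambda^{\bnu}):\Lambda\in\P(\sE^{\infty}),\ \Lambda_t=\nu_t \text{ for all } t\geq0\big\}.
$$
\end{theorem}

\section{Comparison with Prior Literature}\label{sec:comp}

To our knowledge, the only earlier proof of Theorem~\ref{thm:main} under Assumption~\ref{as:cont} alone is the one in \cite[Section 4]{Sal21}. It has two parts. The first starts from Sanov's theorem in the setwise topology \cite{Dea94} and shows that the map from input laws to flows is continuous for that topology. This is done with nets, a recursive family of test functions, and a theorem of Sch\"al \cite{Sch75} on the $ws$-topology. The second part identifies the rate function. It introduces a decoupled particle system, proves an LDP for that system in two ways, and concludes by the uniqueness of rate functions and the chain rule for relative entropy. Altogether, Sanov's theorem is applied three times, twice in the setwise topology.

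Here Sanov's theorem is applied once, in the weak topology and on a compact metric space. After the inputs have been encoded by Lemma~\ref{lem:code}, the continuity argument reduces to the single display (\ref{eq:cont}). The second part is replaced by the elementary identity in Lemma~\ref{lem:entropy}.

The other closely related work is that of Fischer \cite[Section 4]{Fis14}. Lemma~\ref{lem:entropy} is, for Polish spaces, his Lemma~A.1, and we use it to compute the rate function as he does in his Corollary~4.2. The recursive solution of the fixed-point equation (\ref{eq:fixed}) appears, for a finite horizon, in his Example~4.3. However, his LDP takes as a hypothesis that the solution is weakly continuous in the input law at every law of finite entropy, and Assumption~\ref{as:cont} does not imply this. For example, let $\sX=\sW=[0,1]$, let $\xi_0$ be the Lebesgue measure, and let $F_0(x,a,\mu,w)=1_H(w)$, where $H$ is closed, nowhere dense, and of positive measure. Then $\xi_0$ is a weak limit of laws with bounded densities vanishing on $H$, so continuity fails already at $\Theta$. The remedy in this example is to regard the bit $1_H(w)$ as the noise. Lemma~\ref{lem:code} shows that countably many bits always suffice.

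The idea behind Lemma~\ref{lem:code} is also classical. The code is Marczewski's characteristic function of a sequence of sets \cite{Szp38}. Gaining continuity by declaring countably many measurable sets open is standard in descriptive set theory \cite[Section 13]{Kec95}, and related results for maps that are continuous in one variable and measurable in the other occur in work on Scorza-Dragoni type theorems \cite{Kuc91,KuNo93}. We claim no novelty for either lemma, and we prove both in full. Our contribution is the use of the code to reduce Theorem~\ref{thm:main} to Theorem~\ref{thm:sanov}.

\section{Proof of Large Deviations Principle}\label{sec:proof}

We begin with the two lemmas. The first one turns measurable dependence on an input into continuous dependence on its code.

\begin{lemma}\label{lem:code}
Let $\sY$ and $\sZ$ be separable metric spaces, let $\Omega$ be a measurable space, and let $S:\sY\times\Omega\rightarrow\sZ$ be continuous in the first variable and measurable in the second. Then there are a set $\sD\subset\sK$, a measurable surjection $c:\Omega\rightarrow\sD$, and a jointly continuous map $T:\sY\times\sD\rightarrow\sZ$ such that
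$$
S(y,\omega)=T(y,c(\omega)) \quad\text{for all } y\in\sY,\ \omega\in\Omega.
$$
\end{lemma}

\begin{proof}
Fix a countable base of $\sY$ and a countable dense subset of $\sZ$. List as $(U_n,B_n)_{n\geq0}$ all pairs made of a basic open set of $\sY$ and a closed ball of $\sZ$ with positive rational radius and center in the dense subset. Put
$$
c_n(\omega)\eqdef
\begin{cases}
1 & \text{if } S(y,\omega)\in B_n \text{ for all } y\in U_n,\\
0 & \text{otherwise.}
\end{cases}
$$
Since $B_n$ is closed and $S(\,\cdot\,,\omega)$ is continuous, it is enough to test the condition on a countable dense subset of $U_n$. Hence $c\eqdef(c_n)_{n\geq0}$ is measurable. Let $\sD\eqdef c(\Omega)$.

Fix $(y,\omega)$ and $\varepsilon>0$. One of the balls has diameter less than $\varepsilon$ and contains $S(y,\omega)$ in its interior, and $S(\,\cdot\,,\omega)$ maps some basic neighborhood of $y$ into that ball. If $n$ is the index of this pair, then $y\in U_n$, $c_n(\omega)=1$, and
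\begin{equation}\label{eq:code}
d_{\sZ}\big(S(y',\omega'),S(y,\omega)\big)<\varepsilon \quad\text{whenever } y'\in U_n \text{ and } c_n(\omega')=1.
\end{equation}
As $\varepsilon$ is arbitrary, taking $y'=y$ shows that $c(\omega')=c(\omega)$ implies $S(y,\omega')=S(y,\omega)$. Thus $T(y,c(\omega))\eqdef S(y,\omega)$ is well defined. The set $U_n\times\{u\in\sD:u_n=1\}$ is a neighborhood of $(y,c(\omega))$, so (\ref{eq:code}) also shows that $T$ is continuous.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $h:\sY\rightarrow\sZ$ be a measurable map between separable metric spaces. For all $\gamma\in\P(\sY)$ and $\Lambda\in\P(\sZ)$,
$$
R(\Lambda|h_{\#}\gamma)=\inf\big\{R(Q|\gamma):Q\in\P(\sY),\ h_{\#}Q=\Lambda\big\}.
$$
\end{lemma}

\begin{proof}
Suppose that $h_{\#}Q=\Lambda$ and $dQ=f\,d\gamma$. Then $\Lambda$ has a density $g$ with respect to $h_{\#}\gamma$. Both $f$ and $g\circ h$ have $\gamma$-integral $\Lambda(B)$ over $h^{-1}(B)$ for each Borel set $B$, so $g\circ h=E_{\gamma}[f\,|\,h]$. Jensen's inequality for $s\mapsto s\log s$ now gives $R(\Lambda|h_{\#}\gamma)\leq R(Q|\gamma)$. Conversely, if $\Lambda$ has a density $g$ with respect to $h_{\#}\gamma$, then $dQ\eqdef(g\circ h)\,d\gamma$ satisfies $h_{\#}Q=\Lambda$ and $R(Q|\gamma)=R(\Lambda|h_{\#}\gamma)$. In either direction, the inequality is trivial when the assumed density does not exist.
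\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Encoding the inputs.}
For a flow $\bnu\in\P(\sE)^{\infty}$ and an input $\omega\in\Omega$, let $S(\bnu,\omega)\eqdef(x(t),a(t))_{t\geq0}\in\sE^{\infty}$ be the trajectory defined by
$$
a(t)=G_t(x(t),v(t)), \qquad x(t+1)=F_t(x(t),a(t),\nu_{t,\sX},w(t)).
$$
Each coordinate of $S$ is a finite composition of the given maps. Therefore $S$ is measurable in $\omega$ and, by Assumption~\ref{as:cont}, continuous in $\bnu$. Lemma~\ref{lem:code} gives $S(\bnu,\omega)=T(\bnu,c(\omega))$, where
$$
T=(T_t)_{t\geq0}:\P(\sE)^{\infty}\times\sD\rightarrow\sE^{\infty}
$$
is continuous. Like $(x(t),a(t))$, the coordinate $T_t(\bnu,u)$ depends on $\bnu$ only through $(\nu_s)_{s<t}$. Let $\gamma\eqdef c_{\#}\Theta\in\P(\sD)$. Since the coordinates of $\omega$ are independent under $\Theta$,
\begin{equation}\label{eq:law}
T(\bnu,\,\cdot\,)_{\#}\gamma=S(\bnu,\,\cdot\,)_{\#}\Theta=\Lambda^{\bnu}.
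\end{equation}

\emph{Step 2: LDP for the codes.}
The codes $c(\omega_i^N)$ are i.i.d. with law $\gamma$. We check that their empirical measure
$$
Q^N\eqdef\frac1N\sum_{i=1}^N\delta_{c(\omega_i^N)}
$$
satisfies the LDP on $\P(\sD)$ with rate function $R(\,\cdot\,|\gamma)$, whether or not $\sD$ is a Borel set. Let $\iota:\sD\rightarrow\sK$ be the inclusion. The open (Borel) subsets of $\sD$ are the traces of the open (Borel) subsets of $\sK$. Hence $\iota_{\#}$ is injective and, by the portmanteau theorem, identifies $\P(\sD)$ with a topological subspace of $\P(\sK)$. By Theorem~\ref{thm:sanov}, $Q^N$ satisfies the LDP on $\P(\sK)$ with rate function $I\eqdef R(\,\cdot\,|\iota_{\#}\gamma)$. By Lemma~\ref{lem:entropy} with $h=\iota$, the function $I$ equals $R(\,\cdot\,|\gamma)$ on $\P(\sD)$ and is infinite elsewhere. So its compact sublevel sets lie in $\P(\sD)$, and intersecting an open or closed set $C\subset\P(\sK)$ with $\P(\sD)$ changes neither $\inf_C I$ nor the event $\{Q^N\in C\}$. This gives the LDP on $\P(\sD)$.

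\smallskip
\emph{Step 3: From codes to flows.}
For $Q\in\P(\sD)$, consider the equations
\begin{equation}\label{eq:fixed}
\nu_t=T_t(\bnu,\,\cdot\,)_{\#}Q, \qquad t\geq0.
\end{equation}
The right side involves only $(\nu_s)_{s<t}$, so they determine $\nu_0,\nu_1,\ldots$ one after the other. Call the unique solution $\Phi(Q)=(\Phi_t(Q))_{t\geq0}$. By (\ref{eq:agents}), the trajectory of Agent~$i$ is $S(b^N,\omega_i^N)=T(b^N,c(\omega_i^N))$. Thus $b^N$ solves (\ref{eq:fixed}) for $Q=Q^N$; that is, $b^N=\Phi(Q^N)$.

To see that $\Phi$ is continuous, let $Q_k\rightarrow Q$, and suppose that $\Phi_s(Q_k)\rightarrow\Phi_s(Q)$ for all $s<t$ (an empty condition if $t=0$). Let $\bnu^k$ be the flow that agrees with $\Phi(Q_k)$ before time $t$ and with $\Phi(Q)$ from time $t$ on. Then $\bnu^k\rightarrow\Phi(Q)$. On separable metric spaces, products of weakly convergent probability measures converge weakly \cite[Theorem 2.8]{Bil99}. Since $T_t$ is jointly continuous, it follows that
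\begin{equation}\label{eq:cont}
\Phi_t(Q_k)=(T_t)_{\#}\big(\delta_{\bnu^k}\otimes Q_k\big)\longrightarrow(T_t)_{\#}\big(\delta_{\Phi(Q)}\otimes Q\big)=\Phi_t(Q).
\end{equation}
By induction on $t$, the map $\Phi:\P(\sD)\rightarrow\P(\sE)^{\infty}$ is continuous.

\smallskip
\emph{Step 4: The rate function.}
By Steps 2 and 3 and Theorem~\ref{thm:contraction}, $\{b^N\}$ satisfies the LDP with rate function $\bnu\mapsto\inf\{R(Q|\gamma):\Phi(Q)=\bnu\}$. Fix $\bnu$ and let $h\eqdef T(\bnu,\,\cdot\,)$. According to (\ref{eq:fixed}), $\Phi(Q)=\bnu$ means exactly that $h_{\#}Q$ has marginals $(\nu_t)_{t\geq0}$. Hence, by Lemma~\ref{lem:entropy} and (\ref{eq:law}),
\begin{align*}
\inf_{Q:\,\Phi(Q)=\bnu}R(Q|\gamma)
&=\inf_{\Lambda:\,\Lambda_t=\nu_t\,\forall t}\ \ \inf_{Q:\,h_{\#}Q=\Lambda}R(Q|\gamma)\\
&=\inf_{\Lambda:\,\Lambda_t=\nu_t\,\forall t}R(\Lambda|\Lambda^{\bnu})=J(\bnu). \qedhere
\end{align*}
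\end{proof}

\begin{remark}
Still under Assumption~\ref{as:cont}, the proof also gives the LDP for whole trajectories stated in \cite[Remark 1]{Sal21}. The empirical measure of the $N$ trajectories is $\Xi(Q^N)$, where $\Xi(Q)\eqdef T_{\#}(\delta_{\Phi(Q)}\otimes Q)$ is continuous as in (\ref{eq:cont}). Let $\Lambda\in\P(\sE^{\infty})$ and $\bnu=(\Lambda_t)_{t\geq0}$. Then $\Xi(Q)=\Lambda$ if and only if $T(\bnu,\,\cdot\,)_{\#}Q=\Lambda$, because each of the two equations forces $\Phi(Q)=\bnu$. By Theorem~\ref{thm:contraction}, Lemma~\ref{lem:entropy}, and (\ref{eq:law}), the LDP holds on $\P(\sE^{\infty})$, and the rate at $\Lambda$ is $R(\Lambda|\Lambda^{\bnu})$.
\end{remark}

\section{Conclusion}\label{sec:conc}

For discrete-time mean-field games whose dynamics are continuous for each fixed noise value, we have derived the LDP of \cite{Sal21} from Sanov's theorem on the Cantor space. The argument uses only three properties of the trajectory of an agent: it is measurable in the input, it is continuous in the flow, and its value at time $t$ depends only on the flow before time $t$. The coding provides no modulus of continuity, so non-asymptotic concentration bounds are outside the scope of this proof.

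\begin{thebibliography}{99}

\bibitem{Dea94}
A.~de Acosta, \emph{On large deviations of empirical measures in the $\tau$-topology}, J. Appl. Probab. \textbf{31A} (1994), 41--47.

\bibitem{Bil99}
P.~Billingsley, \emph{Convergence of probability measures}, 2nd ed., Wiley, 1999.

\bibitem{CDFM20}
M.~Coghi, J.-D. Deuschel, P.~K. Friz, and M.~Maurelli, \emph{Pathwise McKean--Vlasov theory with additive noise}, Ann. Appl. Probab. \textbf{30} (2020), 2355--2392.

\bibitem{DaMo05}
D.~A. Dawson and P.~Del Moral, \emph{Large deviations for interacting processes in the strong topology}, Statistical Modeling and Analysis for Complex Data Problems, Springer, 2005, pp.~179--208.

\bibitem{MoGu98}
P.~Del Moral and A.~Guionnet, \emph{Large deviations for interacting particle systems: applications to non-linear filtering}, Stochastic Process. Appl. \textbf{78} (1998), 69--95.

\bibitem{MoZa03}
P.~Del Moral and T.~Zajic, \emph{A note on the Laplace--Varadhan integral lemma}, Bernoulli \textbf{9} (2003), 49--65.

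\bibitem{DeLaRa20}
F.~Delarue, D.~Lacker, and K.~Ramanan, \emph{From the master equation to mean field game limit theory: large deviations and concentration of measure}, Ann. Probab. \textbf{48} (2020), 211--263.

\bibitem{DeZe98}
A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{DuEl97}
P.~Dupuis and R.~S. Ellis, \emph{A weak convergence approach to the theory of large deviations}, Wiley, 1997.

\bibitem{Fis14}
M.~Fischer, \emph{On the form of the large deviation rate function for the empirical measures of weakly interacting systems}, Bernoulli \textbf{20} (2014), 1765--1801.

\bibitem{Kec95}
A.~S. Kechris, \emph{Classical descriptive set theory}, Springer, 1995.

\bibitem{Kuc91}
A.~Kucia, \emph{Scorza Dragoni type theorems}, Fund. Math. \textbf{138} (1991), 197--203.

\bibitem{KuNo93}
A.~Kucia and A.~Nowak, \emph{A note on Carath\'eodory type function}, Acta Univ. Carolin. Math. Phys. \textbf{34} (1993), no.~2, 71--74.

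\bibitem{LaRa19}
D.~Lacker and K.~Ramanan, \emph{Rare Nash equilibria and the price of anarchy in large static games}, Math. Oper. Res. \textbf{44} (2019), 400--422.

\bibitem{Sal21}
N.~Saldi, \emph{Large deviations principle for discrete-time mean-field games}, arXiv:2102.07865, 2021.

\bibitem{Sch75}
M.~Sch\"al, \emph{On dynamic programming: compactness of the space of policies}, Stochastic Process. Appl. \textbf{3} (1975), 345--364.

\bibitem{Szp38}
E.~Szpilrajn (Marczewski), \emph{The characteristic function of a sequence of sets and some of its applications}, Fund. Math. \textbf{31} (1938), 207--223.

\bibitem{Tan84}
H.~Tanaka, \emph{Limit theorems for certain diffusion processes with interaction}, Stochastic Analysis (Katata/Kyoto, 1982), North-Holland, 1984, pp.~469--488.

\end{thebibliography}

\end{document}
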